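# Updating the Repeated Median Regression Line Needs a Linear Number of Slope Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernholt and Fried update the repeated median line of a moving window of $n$ points in $O(n)$ time. Their algorithm accepts arbitrary increasing time stamps and examines the data only by comparing pairwise slopes. We prove that it is optimal among such algorithms: $n/4-2$ comparisons per window are necessary, even in the amortised sense, with unlimited memory, and with the whole series available in advance. A linear bound also holds for randomised algorithms, and for deterministic algorithms that test signs of polynomials in three slopes. No complexity hypothesis is used. Algorithms that are correct only for exactly equidistant time stamps are not covered.

**Keywords:** Robust regression, robust filtering, repeated median, lower bounds, decision trees, computational geometry

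## 1 Introduction

A signal that is disturbed by outliers can be recovered by fitting a robust regression line to the most recent observations. The fit has to be renewed whenever an observation arrives, so the cost of this step limits the sampling rate and the window width. A standard choice for the fit is Siegel's repeated median [13], which tolerates almost 50 % outliers.

**Definition 1.1 (Repeated Median)** *For points $(x_1,y_1),\dots,(x_n,y_n)$ with $x_1<\dots<x_n$, let $a_{ij}=(y_j-y_i)/(x_j-x_i)$. The inner median of point $i$ is $m_i=\operatorname{med}_{j\ne i}a_{ij}$. The repeated median line has slope $\beta_{RM}=\operatorname{med}_i m_i$ and intercept $\mu_{RM}=\operatorname{med}_i(y_i-\beta_{RM}x_i)$.*

As in [2], the median of $m$ numbers is the one of rank $\lfloor m/2\rfloor$.

A single fit takes $O(n\log^2 n)$ time deterministically [15] and $O(n\log n)$ expected time [12]. When the window moves by one observation, Bernholt and Fried [2] obtain the new fit in $O(n)$ time by maintaining the dual line arrangement. Since only two points change, one may hope for a much faster update.

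We know of no published superlogarithmic lower bound for this problem. The ordinary running median is equivalent to piecewise sorting [16] and thus needs $\Theta(\log n)$ comparisons per step. Counting arguments cannot give more for the repeated median, because the slopes of $2n$ points have only $2^{O(n\log n)}$ possible orders. These dependencies between slopes can be exploited: Steiger and Streinu [14] sort all slopes with $O(n^2)$ comparisons. Similarly, tests on four numbers decide 3SUM in about $n^{3/2}$ steps [9], by a trick of Fredman, whereas linear tests on three numbers need quadratically many [6]. A slope comparison involves four points, so a similar saving might be expected here. Conditional bounds have also become less informative, since the 3SUM hypothesis [1] and several related hypotheses (see [3]) have been refuted.

We show that comparing slopes gives no such saving. Every algorithm of this kind that accepts arbitrary increasing time stamps needs $\Omega(n)$ comparisons per window, which matches [2]. This remains true if the algorithm only has to handle one known sequence of time stamps, arbitrarily close to an equidistant one.

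The proof uses one input with many modifications, each of which few tests can detect. This scheme is taken from the collapsible simplices of Erickson and Seidel [8], their algebraic version by Erickson [7], and the path comparison bound of Karger, Koller and Phillips [11]. The new ingredient is a deformation of the parabola that collapses a whole class of linearly many slopes and preserves the order in every other class.

Section 2 gives the model and the main theorem. The construction follows in Section 3, and more general tests are considered in Section 4.

## 2 The Lower Bound

A *series* consists of $N\ge n$ points with time stamps $x_1<\dots<x_N$. Its *windows* are the index sets $W_t=\{t,\dots,t+n-1\}$, $1\le t\le N-n+1$. We call a pair $\{i,j\}$ with $i<j$ a *chord* of *length* $j-i$ and slope $a_{ij}$.

A *comparison algorithm* knows $n$ and $N$. It repeatedly chooses two arbitrary chords of the series and learns whether the first slope is smaller than, equal to or larger than the second. It has no other access to the data, and all other computation is free. For each window it has to name a chord of slope $\beta_{RM}$.

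The algorithm of [2] is of this type. The horizontal coordinates of the vertices in its arrangement are the numbers $-a_{ij}$, and inserting a line and selecting the outer median only compare these numbers. The intercept needs nothing else, since for $i<j$ the inequality $y_i-\beta_{RM}x_i<y_j-\beta_{RM}x_j$ means $a_{ij}>\beta_{RM}$.

The idea of the lower bound is as follows. For the points $(i,i^2)$, all chords with the same sum $i+j$ are parallel. We perturb the points so that each such class is ordered by length. Any single class can then be permuted arbitrarily without changing any other comparison, so nothing about its order can be inferred from the other classes. Raising every second point forces the repeated median to solve a selection problem of size about $n/4$ within one class. Different windows use different classes, so the costs add up. This leads to our main result:

**Theorem 2.1** *There is a constant $n_0$ such that for all $N\ge n\ge n_0$ and $0<\varepsilon\le N^{-11}$ there is a series $P$ with time stamps*
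$$x_i=i-2\varepsilon i^4 \tag{1}$$
*for which the following holds.*

*(a) Every deterministic comparison algorithm that is correct on all series with the time stamps (1) makes at least $(N-n+1)(n/4-2)$ comparisons on $P$.*

*(b) Every randomised comparison algorithm that answers each window of each such series correctly with probability at least $2/3$ makes at least a sixth of this number in expectation on $P$.*

*(c) These algorithms need the same numbers of comparisons on a series $P^*$ with $x_i=i$.*

Letting $N$ grow shows that an update algorithm for arbitrary time stamps has amortised cost $\Omega(n)$ in this model, whatever it spends on the first window. For $\varepsilon=N^{-11}$, all coordinates in the proof become integers of $O(\log N)$ bits after multiplication by $N^{14}$.

## 3 The Double Parabola

In this section $n$ is sufficiently large, and the constants in the $O$-notation are absolute. Let $\kappa=2\lfloor n/8\rfloor+1$ and $H=N^5$. The *template* is the series $(i,Y_i)$, $1\le i\le N$, where
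$$Y_i=\begin{cases} i^2 & i \text{ even},\\ i^2+\kappa i+H & i\text{ odd}.\end{cases}$$
A chord is *even*, *odd* or *mixed* according to the parities of its endpoints. For $i<j$, its slope in the template is
$$A_{ij}=\begin{cases} i+j & i,j\text{ even},\\ i+j+\kappa & i,j\text{ odd},\\ i+j+(H+\kappa j)/(j-i) & i\text{ even},\ j\text{ odd},\\ i+j-(H+\kappa i)/(j-i) & i\text{ odd},\ j\text{ even}.\end{cases} \tag{2}$$

Even chords have even slopes and odd chords have odd slopes, all between $0$ and $3N$. The slope of a mixed chord of length $d$ is within $N^2$ of $\pm H/d$. These main terms have absolute value at least $N^4$, and distinct ones differ by at least $N^3$. Two mixed chords with the same main term are translates by some $2k\neq0$. Their slopes differ by $2k(2d\pm\kappa)/d$, which is not zero because $\kappa$ is odd.

Hence distinct template slopes differ by at least $1/N$. Equal ones occur only among even chords with the same sum $i+j$, or among odd chords with the same sum. We call a maximal set of chords with equal template slope a *class*. The chords of a class have no common endpoints. For even $s$, let $C_s$ be the set of even chords with sum $s$; in particular, $C_0$ is empty. A series *refines* the template if $A_{ij}<A_{kl}$ always implies $a_{ij}<a_{kl}$.

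### 3.1 Permuting a class

Let $s\in[0,2N]$ be even and let $\pi:C_s\to\{1,\dots,|C_s|\}$ be a bijection. For each chord $\{i,j\}\in C_s$ with $i<j$, put $w_j=(j-i)\,\pi(\{i,j\})$. All other $w_i$ are zero, so $0\le w_i\le N^2$. With $\eta=\varepsilon/N^3$, the series $P(s,\pi)$ has the time stamps (1), which are increasing, and the values
$$y_i=\begin{cases} i^2+4\varepsilon(s^2i^3-si^4)+\eta w_i & i\text{ even},\\ i^2+\kappa x_i+H & i\text{ odd}.\end{cases}$$
The series $P$ is the case $s=0$.

Relative to the template, each point has moved by $O(\varepsilon N^4)$ horizontally and by $O(\varepsilon N^5)$ vertically. Template slopes are $O(N^5)$, so each slope has changed by $O(\varepsilon N^9)=O(N^{-2})$. Thus $P(s,\pi)$ refines the template.

It remains to find the order within the classes. Consider an even chord $\{i,j\}$ with sum $c=i+j$ and length $d=j-i$, and write $\Delta=(w_j-w_i)/d$. The identities
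$$\frac{j^3-i^3}{j-i}=\frac{3c^2+d^2}{4},\qquad \frac{j^4-i^4}{j-i}=\frac{c(c^2+d^2)}{2}$$
give
$$a_{ij}=\frac{c+\varepsilon s^2(3c^2+d^2)-2\varepsilon sc(c^2+d^2)+\eta\Delta}{1-\varepsilon c(c^2+d^2)}
=c+\frac{\varepsilon\psi+\varepsilon(c-s)^2d^2+\eta\Delta}{1-\varepsilon c(c^2+d^2)},$$
where $\psi=c^2(c^2-2sc+3s^2)$ is constant on the class. The last numerator is $O(\varepsilon N^4)$ and the denominator is $1-O(\varepsilon N^3)$. Since $\varepsilon^2N^7\le\eta/N$, we obtain
$$a_{ij}=c+\varepsilon\psi+\varepsilon(c-s)^2d^2+\eta\Delta+O(\eta/N). \tag{3}$$

The coefficient $(c-s)^2$ vanishes at $c=s$ without changing its sign. There are three cases.

- In a class $C_c$ with $c\ne s$, the terms $\varepsilon(c-s)^2d^2$ increase with $d$ in steps of at least $\varepsilon$. The last two terms of (3) are $O(\varepsilon/N)$, so the slopes increase with the length.
- In $C_s$, the term containing $d^2$ vanishes and $\Delta=\pi(\{i,j\})$. So the slopes are ordered by $\pi$.
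- The slope of an odd chord is $\kappa$ plus the expression (3) with $s=0$ and $\Delta=0$. So the slopes in an odd class increase with the length.

Finally, let $P^*$ consist of the points $(i,Y_i+4\varepsilon i^3)$. Its slopes are exactly $A_{ij}+\varepsilon(3c^2+d^2)$. It therefore refines the template, and all its classes are ordered by length. We have proved:

**Lemma 3.1** *The series $P$, $P^*$ and $P(s,\pi)$ refine the template and have pairwise distinct slopes. Every comparison has the same outcome in $P$ and $P^*$. In $P(s,\pi)$, the chords of $C_s$ are ordered by $\pi$, and every comparison that is not between two chords of $C_s$ has the same outcome as in $P$.*

### 3.2 Locating the medians

Fix a window $W_t$ of a series refining the template. Let $r=\lfloor(n-1)/2\rfloor$ be the rank of the inner medians and put $z=t+r$. The chords at one point belong to different classes. Hence the template determines which chord gives each inner median. We compare the template slopes of these chords with $2z$.

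By (2), the chords at an even point $i$ come in this order: first those to odd points left of $i$, then those to the other even points from left to right, and last those to odd points right of $i$.

*Even points $i<z$.* The point $2z-i$ is even and lies in the window. The chords at $i$ below $\{i,2z-i\}$ lead to the $i-t$ points left of $i$ and to the $z-i-1$ even points strictly between $i$ and $2z-i$. These are $r-1$ chords. So the inner median is given by $\{i,2z-i\}\in C_{2z}$. Let
$$E_t=\{\{i,2z-i\} : i\text{ even},\ t\le i<z\}.$$
Then $|E_t|\ge\lfloor r/2\rfloor\ge n/4-1$.

*Even points $i\ge z$.* If $i\le t+2r$, put $j=2z-i\in[t,i]$. The chords from $i$ to the $j-t$ points left of $j$, and to the $i-z$ odd points between $j$ and $i$, have template slope below $2z$. These are $r$ chords. The only other possibility is $i=t+2r+1$, and then $r+1$ odd points lie left of $i$. So all these $n/4+O(1)$ inner medians have template slope below $2z$.

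*Odd points $i$.* Here the order is: chords to even points right of $i$, chords to the other odd points from left to right, and chords to even points left of $i$. None of them is in $C_{2z}$. The even points right of $i$ and the odd points left of $i$ together number $r+O(1)$. Hence, except for $O(1)$ points near the ends of the window, the inner median is given by an odd chord of length $O(1)$, with template slope $2i+\kappa+O(1)$. This passes $2z$ at $i=z-\kappa/2+O(1)=t+3n/8+O(1)$. So $3n/16+O(1)$ of these inner medians have template slope below $2z$.

Altogether, $b_t=7n/16+O(1)$ inner medians have template slope below $2z$. Those with template slope equal to $2z$ are the chords of $E_t$, each occurring once. The number $k_t=\lfloor n/2\rfloor-b_t=n/16+O(1)$ lies between $1$ and $|E_t|$. This yields:

**Lemma 3.2** *For each window $W_t$ there are a set $E_t\subseteq C_{2(t+r)}$ with $|E_t|\ge n/4-1$ and a rank $k_t$ such that, in every series refining the template, $\beta_{RM}$ of $W_t$ is the slope of rank $k_t$ in $E_t$.*

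### 3.3 Counting the comparisons

Let $E\subseteq C_s$. Suppose that an algorithm has to name the chord of a fixed rank $k$ in $E$, both for $P$ and for every $P(s,\pi)$. Let $f$ be the correct answer for $P$.

For a deterministic algorithm, consider the graph on $C_s$ whose edges are the comparisons within $C_s$ made on input $P$. Assume that some $e\in E$ is not in the component of $f$. If $e$ has a smaller slope than $f$, move the component of $e$ to the top of the order of $C_s$. Otherwise move it to the bottom. Keep the order inside the component and inside its complement, and call the resulting order $\pi$.

By Lemma 3.1, every comparison made on $P$ has the same outcome on $P(s,\pi)$, so the algorithm again answers $f$. But the rank of $f$ in $E$ has changed, a contradiction. Hence $E$ lies in one component, and the graph has at least $|E|-1$ edges.

For a randomised algorithm, take any $e\in E\setminus\{f\}$ and obtain $\pi$ by moving only $e$ to the other side of $f$. The answer $f$ has probability at least $2/3$ on $P$ and at most $1/3$ on $P(s,\pi)$. With the same random choices, the two runs coincide unless the run on $P$ compares $e$ with another chord of $C_s$. This event therefore has probability at least $1/3$. We sum over $e$ and note that a comparison involves two chords. Thus we have:

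**Lemma 3.3** *On input $P$, such an algorithm makes at least $|E|-1$ comparisons within $C_s$ if it is deterministic. If it errs with probability at most $1/3$, it makes at least $(|E|-1)/6$ of them in expectation.*

By Lemma 3.2, this applies to each set $E_t$. The classes $C_{2(t+r)}$ are different for different $t$, so no comparison is counted twice. Summation proves parts (a) and (b) of Theorem 2.1. Part (c) follows because comparisons do not distinguish $P^*$ from $P$.

The argument also applies to the Theil–Sen estimator, the median of all slopes in the window. Keep only the even points. In a window of $n$ of them, the $\lfloor n/2\rfloor$ chords that are symmetric about its centre lie in one class. Equally many chords of the window lie in lower and in higher classes. So the estimator is the median of the symmetric chords, and different windows again use different classes. Lemma 3.3 gives:

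**Corollary 3.4** *For $n\ge n_0$, a deterministic comparison algorithm for the moving Theil–Sen slope that accepts arbitrary increasing time stamps needs at least $\lfloor n/2\rfloor-1$ comparisons per window in the amortised sense.*

Such an algorithm can therefore gain at most a logarithmic factor over recomputation in $O(n\log n)$ time [4].

## 4 Polynomial Tests

An algorithm might also compare a slope with a constant, or with the mean of two other slopes as in a bisection search. To cover such steps, we allow it to branch on the sign of any real polynomial in at most three slopes. The parabola is too regular for this model, since its slopes satisfy many linear relations. We replace it by a nearby hyperbola that depends on the algorithm.

**Theorem 4.1** *Let $N\ge n\ge n_0$. Consider a finite deterministic decision tree in which each node tests the sign of a real polynomial in at most three slopes. If it names a chord of slope $\beta_{RM}$ for every window of every series of $N$ points, then its depth is at least $(N-n+1)(n/4-2)/3$.*

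**Proof.** We may assume that each test is a nonzero polynomial $g$ in the slopes of three distinct chords $e_1,e_2,e_3$, adding unused variables if necessary.

*The hyperbola.* For $\gamma>0$, let $\tau_i=\exp(\gamma i)$. Move each even point of the template to
$$\bigl(\sinh(\gamma i)/\gamma,\ 2(\cosh(\gamma i)-1)/\gamma^2\bigr).$$
This is the image of $(\tau_i,1/\tau_i)$ under an invertible affine map, and it tends to $(i,i^2)$ as $\gamma\to0$. The chord between $(\tau_i,1/\tau_i)$ and $(\tau_j,1/\tau_j)$ has slope $-v_c$, where $c=i+j$ and $v_c=\exp(-\gamma c)$. So the chords of each $C_c$ remain parallel.

Raise each odd point by $\gamma i^3$, which separates the slopes in the odd classes. For small $\gamma$, the new series refines the template, and two chords are parallel exactly if they lie in the same $C_c$. For $e=\{i,j\}\in C_c$ of length $d$, put
$$\omega_e=\tau_i+\tau_j=2\exp(\gamma c/2)\cosh(\gamma d/2).$$
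These numbers are distinct within $C_c$.

*General position.* We attach a nonzero polynomial $h$ to each test. It has one variable for each direction among $e_1,e_2,e_3$.

1. If no two of the chords are parallel, let $h=g$.
2. If exactly two are parallel, say $e_1$ and $e_2$, write $g=(a_1-a_2)^mg_1$ with $m$ maximal. Let $h(u,u')=g_1(u,u,u')$.
3. If all three are parallel, expand $g(u,u+p,u+q)$ into homogeneous parts in $(p,q)$. Let $g_0(u;p,q)$ be the nonzero part of lowest degree $m$, and let $h(u)=g_0(u;\,\omega_{e_2}-\omega_{e_1},\,\omega_{e_3}-\omega_{e_1})$.

In case 3, only finitely many ratios $q/p$ make $g_0$ vanish identically in $u$. The ratio $(\omega_{e_3}-\omega_{e_1})/(\omega_{e_2}-\omega_{e_1})$ is analytic in $\gamma>0$. It is not constant, because the functions $\cosh(\gamma d/2)$ for distinct $d>0$ are linearly independent. So we can fix a small $\gamma$ for which every $h$ is nonzero.

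Next apply a linear map close to the identity to all points. It acts on slopes by a Möbius transformation, and such transformations move any three distinct slopes independently. The value of each $h$ at the transformed slopes is thus a nonzero rational function of the matrix entries. Choose the map so that none of these values is zero, the time stamps still increase, and the series still refines the template. The even points are now $\Phi(\tau_i,1/\tau_i)$ for an invertible affine map $\Phi$. The odd points stay fixed from here on.

*The perturbation.* For even $s\ge0$, real numbers $w_i$ and small $\lambda>0$, move each even point to
$$\Phi\bigl(\tau_i-2\lambda v_s\tau_i^2,\ \ \tau_i^{-1}+\lambda(v_s^2\tau_i^2-\tau_i^{-2})+\lambda^{3/2}w_i\bigr).$$
For $e=\{i,j\}\in C_c$, write $\Delta_e=(w_j-w_i)/(\tau_j-\tau_i)$. Before $\Phi$ is applied, the slope of $e$ is
$$\frac{-v_c+\lambda(v_s^2+v_c^2)\omega_e+\lambda^{3/2}\Delta_e}{1-2\lambda v_s\omega_e}
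=-v_c+\lambda(v_c-v_s)^2\omega_e+\lambda^{3/2}\Delta_e+O(\lambda^2), \tag{4}$$
as $\lambda\to0$ with everything else fixed.

Let $Q$ be the series with $s=0$ and $w=0$. For small $\lambda$ it refines the template and has distinct slopes, whose order does not depend on $\lambda$. Let $f_t\in E_t$ be its correct answer for $W_t$.

For $e\in E_t\setminus\{f_t\}$, define $Q_e$ by taking $s=2(t+r)$ and choosing $w$ as follows. Let $\Delta_{e'}=\omega_{e'}$ for all $e'\in C_s\setminus\{e\}$. Let $\Delta_e$ lie above all these values if $\omega_e<\omega_{f_t}$, and below them otherwise. Such a $w$ exists because the chords of $C_s$ are disjoint. Within $C_s$, only $e$ has changed sides relative to $f_t$. By Lemma 3.2, $f_t$ is a wrong answer for $W_t$ in $Q_e$ when $\lambda$ is small.

*The outcomes of the tests.* Consider the chords of one class $C_c$ other than $e$. The map $\Phi$ acts on slopes by a Möbius transformation with finite nonzero derivative at $-v_c$. By (4), in each of $Q$ and $Q_e$ the slopes of two such chords $e',e''$ differ by
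$$\theta\,(\omega_{e'}-\omega_{e''}+o(1)).$$
Here $\theta\neq0$ is common to the class and tends to zero with $\lambda$. Its sign is that of the derivative, and hence is the same for $Q$ and $Q_e$.

Now take a test that does not involve $e$ together with another chord of $C_s$, and let $\bar h\ne0$ be the value of its polynomial $h$ at the unperturbed slopes. In cases 1, 2 and 3, the test has the value
$$\bar h+o(1),\qquad \theta^m\bigl((\omega_{e_1}-\omega_{e_2})^m\bar h+o(1)\bigr),\qquad \theta^m\bigl(\bar h+o(1)\bigr),$$
respectively. For small $\lambda$, its sign is therefore the same for $Q$ and $Q_e$. One $\lambda$ serves all of the finitely many tests and chords $e$.

Consequently, for every $t$ and every $e\in E_t\setminus\{f_t\}$, the path of $Q$ contains a test involving $e$. The sets $E_t$ are disjoint and each test involves three chords, so the bound follows. □

Some restriction on the tests is necessary in Theorem 2.1. Kane, Lovett and Moran [10] show that the signs of $M$ linear forms in $N$ variables, with integer coefficients bounded by $B$, can be determined with $O(N\log(NB)\log M)$ sign tests. Each test is applied to one of the forms or to a difference of two of them. For known integer time stamps of size $N^{O(1)}$, the expressions $(x_j-x_i)(x_l-x_k)(a_{ij}-a_{kl})$ are such forms in $y$. Hence $O(N\log^2N)$ linear tests in at most four slopes sort all slopes, if other computation is free. After scaling, this applies to the time stamps (1) with $\varepsilon=N^{-11}$. So Theorem 2.1 does not extend to linear tests in four slopes.

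## 5 Conclusions

Together with the algorithm of Bernholt and Fried, Theorem 2.1 shows that updating the repeated median line for arbitrary increasing time stamps takes $\Theta(n)$ slope comparisons. Amortisation, randomisation, additional memory and knowledge of future observations can improve at most the constant factor. The moving Theil–Sen slope obeys a linear lower bound as well.

These are bounds on the number of tests in the stated models, not on the running time of unrestricted algorithms. A sublinear update has to use other operations on the data or restrict the admissible inputs. An important restriction for signal extraction [5] is that of exactly equidistant time stamps. Whether an algorithm designed for these alone can do with $o(n)$ slope comparisons per window remains open.
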